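# What Averaging Buys in Fixed Budget Best Arm Identification with Combinatorial Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study best arm identification when the agent may pull any subset of $K$ arms and sees only the average of their rewards. The algorithm of Parupudi and Ghatak for this model needs the ratio $R$ of the largest to the smallest gap to be $1+O(1/K)$. We ask how much averaging can improve the error exponent when the reward laws are unknown, and how the gain depends on $R$. On instances with $\sum_i\sigma_i^2/\Delta_i^2\le h$ and gap ratio at most $R$, the optimal exponent has order $1/(hJ)$, where $J\asymp\min\{K,\log R/\log\log R\}$ for $R\ge16$. With single pulls it has order $1/(hK)$. For bounded rewards, we also show that averaging reduces the hardness $\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$ to $H_5=\sum_i\sigma_i^2/\Delta_i^2+1/\Delta_{\min}$. The same reduction holds under any moment bound. Matching lower bounds hold for every Bernoulli instance with means at most $0.9$, and for every profile of small gaps and variances.

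## I. Introduction

A bandit instance $\nu$ consists of $K\ge2$ independent arms with laws $\nu_i$, means $\mu_i$ and finite variances $\sigma_i^2$. A unique arm $a^*$ has the largest mean $\mu^*$. In the combinatorial exploration model of [1], the agent selects a set $S_t\subseteq[K]$ in slot $t$. Each selected arm draws a fresh reward, and the agent observes their average, or equivalently their sum. A *single pull* is the case $|S_t|=1$.

In fixed-budget best arm identification (BAI), the agent recommends $\hat a$ after $T$ slots, and its error probability is $p_T(\nu)=\mathbb P_\nu(\hat a\ne a^*)$. In the fixed-confidence variant, it chooses a stopping time $\tau$. It is $\delta$-PAC on a class if it errs with probability at most $\delta$ on every instance of that class.

### A. Related Works

For single pulls, the gap-dependent theory is developed in [2]–[4]. Lu, Tao and Zhang [5] showed that for bounded rewards with unknown variances the hardness is $\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$, up to doubly logarithmic terms. Balagopalan *et al.* [6] transferred that upper bound to fixed budgets, up to logarithmic factors. Heavy-tailed rewards are treated in [7], [8].

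For feedback on sums, Rejwan and Mansour [9] use Hadamard designs and obtain a hardness of $\sum_i\Delta_i^{-2}$ for top-$k$ identification. Du, Kuroki and Chen [10] treat general action sets. With Gaussian rewards of a common variance, a subset pull is a unit-norm linear measurement. Order $K\sigma^2/\Delta^2$ such measurements are needed to find one raised coordinate [11], so averaging does not reduce this cost.

The closest work is the rapid exploration (RE) algorithm of [1]. For bounded rewards, the error exponent proved there is at best of order $\Delta_{\min}^2/(K\log K)$. Its separability assumption forces $\Delta_{\max}/\Delta_{\min}\le K/(K-2)$. Lower bounds are left open in [1].

Our algorithms borrow several ideas:

- Signed sums come from weighing designs [12] and sketching [13], where the symmetry of the interference was exploited in [14].
- Majority votes over blocks follow median-of-means tournaments [15].
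- Confidence intervals from nearly median-unbiased estimates follow [16].
- We also use $\ell_1$ regression against outliers [17], successive elimination [18], and the budget-splitting idea of [6].

### B. Motivation and Contributions

An agent that does not know the reward laws has two tasks. It must average out the noise that it sees. It must also rule out rare rewards that it has not yet seen. Single pulls repeat the second task for every arm, whereas a rare large reward from any member of a group shows up in the group's average. To our knowledge, the resulting gain has not been determined before.

- **The cost of the gap ratio:** Combinatorial pulls improve the minimax exponent by a factor of order exactly $K/J$ (Theorem 1). No separability assumption is needed. A large gap ratio nevertheless has a price, of order $\log R/\log\log R$.
- **A new hardness parameter:** Given a bound on the range or on a moment, the cost of the tails is paid once rather than $K$ times (Theorem 2). For Bernoulli rewards, the guarantee also covers budgets far below $K$.
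- **Matching lower bounds:** The parameter $H_5$ cannot be improved (Theorem 3). This answers the lower-bound question of [1] for bounded rewards, up to constants in the exponent.

## II. Preliminaries

As in [1], let $\Delta_i=\mu^*-\mu_i$ for $i\ne a^*$, and $\Delta_{a^*}=\Delta_{\min}=\min_{i\ne a^*}\Delta_i$. Put

$$H_\sigma=\sum_{i=1}^K\frac{\sigma_i^2}{\Delta_i^2}.$$

### A. Finite-Variance Rewards

For $h,R\ge1$, let $\mathcal C(h,R)$ be the class of instances with $H_\sigma\le h$ and $\Delta_{\max}/\Delta_{\min}\le R$. The rewards may have any range and any scale. Define

$$J=\max\{j\in[K]: j^j\le R\}.$$

For $R\ge16$, $J$ has order $\min\{K,\log R/\log\log R\}$.

### B. Bounded Rewards and Bounded Moments

Let $\mathcal N_\infty$ be the class of instances with rewards in $[0,1]$. For $1<\alpha<\infty$, let $\mathcal N_\alpha$ be the class with means in $[0,1]$ and $\mathbb E|X_i|^\alpha\le1$. Put $q=\alpha/(\alpha-1)$, with $q=1$ for $\alpha=\infty$, and

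$$H_5=H_\sigma+\Delta_{\min}^{-q}\ \ge 1.$$

Positive constants $c,C,C_0,\dots$ are absolute, except that they may depend on $\alpha$ in statements about $\mathcal N_\alpha$. Table I summarizes the results.

| Class | Single pulls need | Combinatorial pulls |
|---|---|---|
| $\mathcal C(h,R)$ | $hK$ | $hJ$ |
| $\mathcal N_\infty$ | $H_\sigma+\sum_i\Delta_i^{-1}$ [5] | $H_\sigma+\Delta_{\min}^{-1}$ |
| $\mathcal N_\alpha$ | $H_\sigma+\sum_i\Delta_i^{-q}$ | $H_\sigma+\Delta_{\min}^{-q}$ |

*Table I: Order of the number of slots per unit of $\log(1/\text{error})$, in the senses of Theorems 1–3.*

### C. Change of Measure

Let $\nu_S$ be the law of the sum over $S$. For a given strategy, put $D(\nu,\nu')=\mathbb E_\nu\sum_t\mathrm{KL}(\nu_{S_t},\nu'_{S_t})$. We apply [19, Lemma 1], viewing each subset as an arm. It gives $D(\nu,\nu')\ge \mathrm{kl}(\mathbb P_\nu(E),\mathbb P_{\nu'}(E))$ for every event $E$ determined by the run, where kl is the binary divergence. We use two consequences.

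- **(F1)** If $l$ is the best arm of $\nu'$ and $\mathbb P_\nu(\hat a=l)\le\frac12$, then $p_T(\nu')\ge\frac14e^{-2D(\nu,\nu')}$. This follows from $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$. Here $\nu$ may have ties.
- **(F2)** If the strategy is $\delta$-PAC on two instances with different best arms, then $D(\nu,\nu')\ge\log\frac1{2.4\delta}$.

## III. Pooled Algorithms

### A. Arm Grouping and Estimation

Let $A$ be the set of active arms, and let $V_A=\sum_{j\in A}\sigma_j^2$. A *signed pull* draws independent uniform signs $s_j$ for $j\in A$. It pulls the positive arms in one slot and the negative arms in another, which yields $Y=\sum_js_jX_j$. We always charge it two slots.

A *block* consists of $n$ signed pulls. Given a *centre* $z\in\mathbb R^A$ fixed in advance, the block estimates $\mu_i$ by

$$Z_i=z_i+\frac1n\sum_{t=1}^ns_{ti}\big(Y_t-\langle s_t,z\rangle\big)=\bar X_i+W_i. \tag{1}$$

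Here $\bar X_i$ is the unobserved average of the $n$ rewards of arm $i$, and

$$W_i=\frac1n\sum_{t=1}^n\sum_{j\ne i}s_{ti}s_{tj}(X_{tj}-z_j).$$

The interference $W_i$ is *symmetric and independent of* $\bar X_i$, whatever the centre and the other laws may be. Its terms are uncorrelated. Writing $\mu_A$ for the vector of active means, we get

$$\mathbb EZ_i=\mu_i,\qquad \operatorname{Var}Z_i\le\frac{V_A+\|z-\mu_A\|^2}{n}. \tag{2}$$

### B. Initial Exploration for the Centre

**Lemma 1.** Let $E\subseteq\mathbb R^A$ be a subspace of dimension $d$, and let $M\ge1$. Take $N\ge C_1(d+M)$ signed pulls, and let $z$ minimize $\sum_t|Y_t-\langle s_t,z\rangle|$ over $E$. With probability at least $1-e^{-M}$,

$$V_A+\|z-\mu_A\|^2\le C_2\big(V_A+\operatorname{dist}(\mu_A,E)^2\big), \tag{3}$$

where $C_2\ge1$.

*Proof:* See Appendix A.

### C. Hypothesis Test

The next lemma explains why the tails are paid for only once. Its block length does not depend on the number of pooled arms.

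**Lemma 2.** Let $\nu\in\mathcal N_\alpha$, $0<\varepsilon\le1$ and $n\ge C_0\varepsilon^{-q}$. For every $A$, $z$ and $i\in A$, each of the events $\{Z_i<\mu_i-\varepsilon\}$ and $\{Z_i>\mu_i+\varepsilon\}$ has probability at most $0.6$.

*Proof:* See Appendix B.

We take $C_0\ge2C_1$. We also use Hoeffding's inequality in the following form: the frequency of an event in $M$ independent trials exceeds its probability by $0.15$ or more with probability at most $e^{-M/25}$.

### D. Recommendation of the Best Arm

Both algorithms start from $A=[K]$ and answer as soon as one arm remains. If they end without an answer, the recommendation is arbitrary.

**Algorithm 1: Pooled Duels (PD).** Input $h,J,M$. Repeat the following round at most $4J$ times.

1. Fit a centre with $E=\mathbb R^A$ from $\lceil C_1(K+M)\rceil$ signed pulls.
2. Draw $M$ pairs of independent blocks of length $n=\lceil80C_2h\rceil$. Denote the two estimates of a pair by $Z$ and $Z'$.
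3. Say that $j$ *beats* $i\ne j$ if $Z_j>Z'_i$ in more than $3M/4$ pairs. Delete every beaten arm.

**Algorithm 2: Pooled Elimination (PE).** Input $M$. In stage $r=0,1,\dots$, set $\varepsilon_r=2^{-r}$ and $n=\lceil C_0\varepsilon_r^{-q}\rceil$, and perform the following *trial*.

1. Fit a centre from $Mn$ signed pulls. Use $E=\mathbb R^A$ if $Mn\ge2C_1|A|$, and the line of constant vectors otherwise.
2. Draw $M$ blocks of length $n$. Let $L_i$ be the $\lceil M/4\rceil$-th smallest estimate of arm $i$, minus $\varepsilon_r$. Let $U_i$ be the $\lceil M/4\rceil$-th largest, plus $\varepsilon_r$.
3. If $U_i-L_i>4\varepsilon_r$ for some $i$, double $n$ and repeat the trial. Otherwise delete every $i$ with $U_i<\max_jL_j$, and begin the next stage.

## IV. Probability of Error with Finite-Variance Rewards

### A. Upper Bound

Fix $\nu\in\mathcal C(h,R)$, and condition on the past at the start of a round of PD with $a^*\in A$.

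*The best arm survives.* By (1), the event $Z_j>Z'_{a^*}$ requires $\bar X_j>\bar X'_{a^*}$ or $W_j>W'_{a^*}$. The difference $W_j-W'_{a^*}$ is symmetric, because the two blocks are independent. Chebyshev's inequality therefore gives

$$\mathbb P(Z_j>Z'_{a^*})\le\frac{\sigma_j^2+\sigma_{a^*}^2}{n\Delta_j^2}+\frac12\le\frac hn+\frac12\le0.6.$$

Hence $j$ beats $a^*$ with probability at most $e^{-M/25}$.

*Distant arms are deleted.* Suppose that (3) holds. By (2), for $i\ne a^*$ the difference $Z_{a^*}-Z_i'$ has mean $\Delta_i$ and variance at most $V_A/(40h)$. If $4h\Delta_i^2\ge V_A$, it is positive with probability at least $0.9$. Then $a^*$ beats $i$, except with probability $e^{-M/25}$.

Call the round *good* if $a^*$ survives and every other survivor satisfies $4h\Delta_i^2<V_A$. A round fails to be good with probability at most $2Ke^{-M/25}$.

*Counting the rounds.* Suppose that $j\ge1$ good rounds leave at least two arms. For $1\le r\le j+1$, let $g_r$ be the largest active gap before round $r$, and let $V_r$ be the total active variance. Put

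$$a_r=\sum_{i:\ g_{r+1}<\Delta_i\le g_r}\frac{\sigma_i^2}{\Delta_i^2},\qquad\text{so that}\qquad\sum_{r\le j}a_r\le h.$$

Splitting the active arms at $g_{r+1}$ gives

$$4hg_{r+1}^2<V_r\le a_rg_r^2+hg_{r+1}^2,\qquad\text{hence}\qquad\frac{g_{r+1}^2}{g_r^2}<\frac{a_r}{3h}.$$

Every round therefore deletes an arm, so $j\le K-2$. By the AM–GM inequality,

$$R^{-2}\le\frac{g_{j+1}^2}{g_1^2}\le\prod_{r\le j}\frac{a_r}{3h}\le(3j)^{-j}.$$

Thus $j^{j/2}\le R$, which gives $\lfloor j/2\rfloor\le J$ and $j<4J$. So if all its rounds are good, PD returns $a^*$.

PD uses at most $CJ(K+Mh)$ slots. For $T\ge CJK$, we may therefore take $M=\lfloor cT/(hJ)\rfloor$. Here and in Section V, the stated bounds exceed one whenever such a choice gives $M=0$.

### B. Lower Bound

First let every arm of $\nu^0$ be identically zero. Obtain $\nu^l$ by making arm $l$ Poisson with mean $1/h$. Then $\nu^l\in\mathcal C(h,1)$, and a slot contributes $\mathbf 1\{l\in S_t\}/h$ to $D(\nu^0,\nu^l)$. At least $K-1$ indices satisfy $\mathbb P_{\nu^0}(\hat a=l)\le\frac12$. We draw two conclusions from (F1).

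- With single pulls, $\sum_lD(\nu^0,\nu^l)\le T/h$. So some $\nu^l$ has error at least $\frac14e^{-4T/(hK)}$.
- With arbitrary pulls, some $\nu^l$ has error at least $\frac14e^{-2T/h}$. This suffices when $J\le3$.

For $J\ge4$, we let each arm imitate the rare rewards of all arms at finer scales. Put

$$k=\lfloor J/2\rfloor,\qquad g_j=(2k)^j,\qquad\omega=6/h,\qquad b_j=2g_j/\omega.$$

Under $\nu^0$, arm $j\le k$ has reward

$$X_j=-g_j+\sum_{l<j}b_l\,(N_{jl}-k\omega),$$

where the $N_{jl}$ are independent Poisson variables of mean $k\omega$. The remaining arms equal $-g_1$. For $l\le k$, obtain $\nu^l$ by adding $b_lN$ to arm $l$, where $N$ is an independent Poisson variable of mean $\omega$.

*The alternatives lie in the class.* Under $\nu^l$, arm $l$ is best, with mean $g_l$. Every arm $j\le k$ has $\Delta_j\ge g_j$. All gaps lie in $[g_1,2g_k]$, so their ratio is at most $(2k)^k\le J^J\le R$. Under $\nu^0$, arm $j$ has variance

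$$\frac{4k}{\omega}\sum_{l<j}g_l^2\le\frac{2g_j^2}{k\omega}.$$

The added term has variance $4g_l^2/\omega$. Hence $H_\sigma(\nu^l)\le2/\omega+4/\omega=h$.

*One slot tests essentially one scale.* For a set $S$, reveal for each $l\le k$ the total number of jumps of size $b_l$. These counts are independent Poisson variables, and they determine the sum. Passing to $\nu^l$ changes only the $l$-th count, and only if $l\in S$. Its mean then moves from some $\rho$ to $\rho+\omega$, with divergence

$$\omega-\rho\log(1+\omega/\rho)\le\min\{\omega,\ \omega^2/(2\rho)\}.$$

Every $l\in S\cap[k]$ except the largest has $\rho\ge k\omega$. Therefore $\sum_l\mathrm{KL}(\nu^0_S,\nu^l_S)\le3\omega/2$, and $\sum_lD(\nu^0,\nu^l)\le9T/h$.

At least $k-1\ge J/5$ indices $l\le k$ satisfy $\mathbb P_{\nu^0}(\hat a=l)\le\frac12$. By (F1), one of them has error at least $\frac14e^{-90T/(hJ)}$.

*Bounded rewards.* In both constructions, replace each Poisson variable of mean $\rho$ by $\mathrm{Bin}(m,\rho/m)$. This preserves the means and does not increase the variances. As $m\to\infty$, the law of the $T$ observations converges in total variation, uniformly over strategies. For a fixed large $m$, one affine map sends all the instances into $[0,1]$, and it leaves $H_\sigma$ and the gap ratio unchanged. We have proved the following.

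**Theorem 1.** Let $h,R\ge1$.

(a) If $T\ge CJK$, then PD satisfies, on all of $\mathcal C(h,R)$,
$$p_T(\nu)\le CJK\exp\Big(-\frac{cT}{hJ}\Big).$$

(b) For every $T$ and every strategy, some $\nu\in\mathcal C(h,R)$ with rewards in $[0,1]$ has
$$p_T(\nu)\ge\frac15\exp\Big(-\frac{90T}{hJ}\Big).$$

(c) If the strategy uses only single pulls, some $\nu\in\mathcal C(h,1)$ with rewards in $[0,1]$ has $p_T(\nu)\ge\frac15e^{-4T/(hK)}$.

**Remark 1.** The order of the exponent in (c) is attained. Pull all arms equally in blocks of length $\lceil10h\rceil$. The best arm wins each comparison of block means with probability at least $0.9$, so majority votes suffice. The gain from combinatorial pulls therefore has order exactly $K/J$. It is of order $K$ for bounded $R$, and it tends to infinity with $K$ if and only if $\log R=o(K\log K)$.

## V. Probability of Error with Bounded Rewards or Bounded Moments

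Fix $\nu\in\mathcal N_\alpha$. Define a start-up cost by

$$T_0=\begin{cases}0,&\text{if $\nu$ is Bernoulli, or if }\Delta_{\max}-\Delta_{\min}\le6\Delta_{\min}/\sqrt K,\\ K\log K,&\text{otherwise.}\end{cases}$$

The separability assumption of [1] implies $T_0=0$. PE does not need to know which case holds.

Call a trial of PE *good* if the following three conditions hold:

- the centre satisfies (3);
- $\mu_i\in[L_i,U_i]$ for every active $i$;
- if $V_A+\|z-\mu_A\|^2\le n\varepsilon_r^2/10$, then every interval has width at most $4\varepsilon_r$.

The second condition fails only if more than $3M/4$ estimates of some arm miss its mean by more than $\varepsilon_r$ on the same side. Lemma 2 controls this event. For the third, (2) shows that each estimate misses by more than $\varepsilon_r$ with probability at most $0.1$, while a wide interval needs at least $M/4$ misses. Together with Lemma 1, this shows that, given the past, a trial is bad with probability at most $4Ke^{-M/25}$.

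Suppose that all trials are good. Then $a^*$ is never deleted, and every survivor of stage $r$ has $\mu^*-\mu_i\le8\varepsilon_r$. So stage $r$ is run only if $16\varepsilon_r\ge\Delta_{\min}$, and its active arms lie in $A_r=\{i:\Delta_i\le16\varepsilon_r\}$. Put

$$D_r=\min_{x\in\mathbb R}\sum_{i\in A_r}(\mu_i-x)^2.$$

The squared distance in (3) is at most $D_r$, and it is zero once $Mn\ge2C_1K$. A trial costs $4Mn$ slots, and $n$ doubles between trials. Stage $r$ therefore costs at most

$$CM\big(\varepsilon_r^{-q}+\varepsilon_r^{-2}V_{A_r}\big)+C\min\{K,\ M\varepsilon_r^{-2}D_r\}. \tag{4}$$

Summing geometric series arm by arm, the first term of (4) totals at most $CMH_5$. The second totals at most $C(MH_5+T_0)$, as we now check in each case.

- *In general,* there are at most $5+\log_2(1/\Delta_{\min})$ stages, and $K\log(1/\Delta_{\min})\le K\log K+1/\Delta_{\min}$.
- *If $\Delta_{\max}-\Delta_{\min}\le6\Delta_{\min}/\sqrt K$,* the choice $x=\mu^*-\Delta_{\min}$ gives $D_r\le37\Delta_{\min}^2$. Hence $\sum_r\varepsilon_r^{-2}D_r\le C$.
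- *If $\nu$ is Bernoulli and $r\ge5$,* the means in $A_r$ are all at most $3/4$ or all at least $1/4$. Taking $x=0$ or $x=1$ gives $D_r\le3V_{A_r}$.
- *If $\nu$ is Bernoulli and $r\le4$,* then $D_r\le\sum_i\mu_i^2\le1+H_\sigma$, because $\Delta_i\le1-\mu_i$ for $i\ne a^*$.

At most $T/M$ trials are completed in $T$ slots. We conclude the following.

$(\star)$ *Except with probability $4K(T/M)e^{-M/25}$, PE gives no wrong answer within $T$ slots, and it returns $a^*$ within them if $T\ge C_3(MH_5+T_0)$.*

We apply $(\star)$ in three ways.

*A known bound $h\ge H_5$.* Take $M=\lfloor T/(2C_3h)\rfloor$.

*No known bound.* For $l\ge1$, put $T_l=\lfloor T/(2l^2)\rfloor$ and $M_l=\lfloor2^{-l}T_l\rfloor$. Whenever $M_l\ge1$, run PE with parameter $M_l$ for at most $T_l$ slots. Recommend the answer of the smallest $l$ that gives one. Let $l^*$ be the least index with $2^{l^*}\ge2C_3H_5$. If $T_{l^*}\ge2C_3T_0$, an error requires $(\star)$ to fail in some run $l\le l^*$. Since $M_l$ is nonincreasing, this has probability at most $CK2^{l^*}e^{-M_{l^*}/25}$.

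*Fixed confidence.* For $l=1,2,\dots$, run PE with $M_l=\lceil C(l+\log(K/\delta))\rceil$ for at most $2^lM_l$ slots, and stop at the first answer. For large $C$, statement $(\star)$ fails in run $l$ with probability at most $\delta8^{-l}$. Successive caps grow by a factor between $2$ and $4$. The first run with $2^l\ge2C_3H_5$ and $2^lM_l\ge2C_3T_0$ has cap $O(H_5\log(KH_5/\delta)+T_0)$. The expected costs of the later runs decrease geometrically.

Together these give the following.

**Theorem 2.** Let $1<\alpha\le\infty$ and $\nu\in\mathcal N_\alpha$.

(a) Given $h\ge H_5$ and a budget $T\ge CT_0$, PE satisfies $p_T(\nu)\le CKh\,e^{-cT/h}$.

(b) A strategy that knows only $K$, $T$ and $\alpha$ satisfies, for $T\ge CT_0\log^2(2H_5)$,
$$p_T(\nu)\le CKH_5\exp\Big(-\frac{cT}{H_5\log^2(2H_5)}\Big).$$

(c) There is a $\delta$-PAC strategy on $\mathcal N_\alpha$ with $\mathbb E_\nu\tau\le C\big(H_5\log(KH_5/\delta)+T_0\big)$.

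**Remark 2.** For bounded rewards, $H_5\le K/\Delta_{\min}^2$. So (a) improves the exponent proved for RE by a factor of order at least $\log K$, wherever that bound applies. The improvement can be much larger. One Bernoulli arm of mean $1/2$ among $K-1\ge3$ arms of mean $1/K$ has $H_5=O(1)$. There the exponent is a constant, and a budget of order $\log K$ suffices.

## VI. Lower Bounds in Terms of $H_5$

The variance terms of $H_5$ cannot be shared between arms. The reason is the following inequality.

**Lemma 3.** Let $P$ be the law of a sum of independent Bernoulli variables with parameters $\theta_j\le0.9$, $j\in S$. Let $Q_i$ be the law of the sum after $\theta_i$ is replaced by $\theta_i'\in(\theta_i,0.95]$. Then

$$\sum_{i\in S}\frac{\theta_i}{(\theta_i'-\theta_i)^2}\,\mathrm{KL}(P,Q_i)\le C.$$

*Proof:* See Appendix C.

We consider two families of instances, both built from $B_i\sim\mathrm{Ber}(\theta_i)$.

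- **(i) Bernoulli instances.** Here $X_i=B_i$ and $\mu^*\le0.9$.
- **(ii) Prescribed profiles.** Given any gaps $\Delta_i\le1/10$ and variances $\sigma_i^2\le1/16$, set $\mu^*=1/2$ and choose $\theta_i\le1/2$ with $\theta_i(1-\theta_i)=4\sigma_i^2$. Let $X_i=\mu_i+(B_i-\theta_i)/2$, which lies in $[0,1]$.

Fix $\nu$ in either family. We use three kinds of alternatives.

*Variances of the suboptimal arms.* For $i\ne a^*$, obtain $\nu^i$ by raising the parameter of $B_i$, keeping the two reward values fixed. Raise it to $\mu^*+\Delta_i/20$ in (i), and to $\theta_i+4\Delta_i$ in (ii). Arm $i$ becomes the best arm. Since $\sigma_i^2\le\theta_i$, Lemma 3 gives, for every $S$,

$$\sum_{i\ne a^*}\frac{\sigma_i^2}{\Delta_i^2}\,\mathrm{KL}(\nu_S,\nu^i_S)\le C. \tag{5}$$

*Tails.* In the manner of [7], replace $\nu_i$, for $i\ne a^*$, by the mixture that returns a value $b$ with probability $w$ and otherwise draws from $\nu_i$. For every $S$, the divergence is at most $-\log(1-w)$.

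Taking $b=1$ and new mean $\mu^*+\Delta_i/20$ gives divergence at most $21\Delta_i$. If $\alpha<\infty$ and $\Delta_i$ is below a constant depending on $\alpha$, take instead $w=(20\Delta_i)^q$ and $b=2\Delta_i/w$. Then $wb^\alpha=10^{-\alpha}$, so the moment bound still holds. The new mean $\mu_i+2\Delta_i-w\mu_i$ lies in $(\mu^*,1]$.

In all cases, some alternative in $\mathcal N_\alpha$ has best arm $i$ and divergence at most $C\Delta_i^q\,\mathbf 1\{i\in S\}$.

*Variance of the best arm.* If $\theta_{a^*}\le8\Delta_{\min}$, then $\sigma_{a^*}^2/\Delta_{\min}^2\le8\Delta_{\min}^{-q}$, and no further alternative is needed. Otherwise, lower the parameter of $B_{a^*}$ by $4\Delta_{\min}$, and raise that of a second-best arm by an arbitrarily small amount to break ties. The best arm changes. By data processing and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence is at most $C\Delta_{\min}^2/\sigma_{a^*}^2$ for every $S$.

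By (F2), these alternatives bound $\mathbb E_\nu\tau/\log\frac1{2.4\delta}$ from below, up to constants, by

$$\sum_{i\ne a^*}\frac{\sigma_i^2}{\Delta_i^2},\qquad\Delta_{\min}^{-q},\qquad\frac{\sigma_{a^*}^2}{\Delta_{\min}^2},$$

respectively. The three quantities add up to $H_5$. With single pulls, the tail alternatives bound the expected number of pulls of each suboptimal arm separately, so their contributions add.

For fixed budgets, take family (i) and $\alpha=\infty$. The map $x\mapsto x(1-x)$ is 1-Lipschitz, so

$$H_5(\nu)\le2\Big(\sum_{i\ne a^*}\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_{\min}}\Big).$$

Here $\nu^i$ coincides with the tail alternative for $b=1$. Combining its bound with (5) gives $\min_iD(\nu,\nu^i)\le CT/H_5(\nu)$.

In $\nu^i$, the smallest gap is $\Delta_i/20$, the gaps of the arms other than $i$ and $a^*$ have grown, and arm $i$ has variance at most $\sigma_{a^*}^2+\Delta_i$. Hence $H_5(\nu^i)\le CH_5(\nu)$. Either $p_T(\nu)>1/2$, or (F1) applies to every $\nu^i$. We obtain the following.

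**Theorem 3.** Let $\nu$ belong to family (i) or (ii), and let $\delta\le1/4$.

(a) Every $\delta$-PAC strategy on $\mathcal N_\alpha$ has $\mathbb E_\nu\tau\ge cH_5\log(1/\delta)$.

(b) If it uses only single pulls, then $\mathbb E_\nu\tau\ge c\big(H_\sigma+\sum_i\Delta_i^{-q}\big)\log(1/\delta)$.

(c) In family (i) with $\alpha=\infty$, for every $T$ and every strategy there is a Bernoulli instance $\nu'$, differing from $\nu$ in at most one arm, such that
$$H_5(\nu')\le CH_5(\nu)\qquad\text{and}\qquad p_T(\nu')\ge\tfrac14e^{-CT/H_5(\nu)}.$$

**Remark 3.** Some restriction on the laws is needed in (a). If the arms have finite supports and all their atoms together are linearly independent over $\mathbb Q$, then a sum reveals each of its terms. Family (ii) shows that $H_5$ is the best bound that depends only on gaps and variances.

## VII. Conclusions and Future Work

When the reward laws are unknown, averaging lets the arms share the cost of ruling out rare rewards, while the cost of the visible noise still adds up over the arms. Given a bound on the range or on a moment, the hardness is $H_5$. Given only $H_\sigma\le h$, arms at a coarse scale can mask the rare rewards of arms at a finer scale. This costs a factor of order exactly $\min\{K,\log R/\log\log R\}$.

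We have not optimized the constants or the leading terms, and we do not claim that the factor $\log^2(2H_5)$ in Theorem 2(b) is optimal. Rewards of infinite variance, and arms that are dependent within a slot, are not covered.

## Appendix A: Proof of Lemma 1

Let $z^*$ be the projection of $\mu_A$ onto $E$, and let $e_t=Y_t-\langle s_t,z^*\rangle$. Then $\mathbb Ee_t^2=\rho^2:=V_A+\operatorname{dist}(\mu_A,E)^2$. For large $C_1$, the following three statements hold together with probability at least $1-e^{-M}$.

1. *The set $O=\{t:|e_t|>46\rho\}$ has size at most $2^{-10}N$.* Each $t$ lies in $O$ with probability at most $2^{-11}$, and Hoeffding's inequality applies.
2. *$\sum_t\langle s_t,v\rangle^2\le4N\|v\|^2$ for all $v\in E$.* An $N\times d$ matrix with independent centred isotropic rows of bounded sub-Gaussian norm has operator norm at most $\sqrt N+C(\sqrt d+u)$, except with probability $2e^{-u^2}$ [20, Theorem 4.6.1].
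3. *$\sum_t|\langle s_t,v\rangle|\ge N\|v\|/4$ for all $v\in E$.* For a unit vector $v$, the fourth moment of $\langle s_t,v\rangle$ is at most $3$, so $\mathbb E|\langle s_t,v\rangle|\ge1/\sqrt3$. By sub-Gaussian concentration, the sum is at least $N/2$ except with probability $e^{-cN}$. Take a union bound over a $\frac18$-net of the unit sphere of size at most $17^d$. By statement 2, passing from the net to the sphere loses at most $N/4$.

Put $v=z-z^*$. The optimality of $z$, followed by Cauchy–Schwarz on $O$, gives

$$0\ge\sum_t\big(|e_t-\langle s_t,v\rangle|-|e_t|\big)\ge\sum_t|\langle s_t,v\rangle|-2\sum_{t\in O}|\langle s_t,v\rangle|-92\rho N\ge\frac{N\|v\|}8-92\rho N.$$

So $\|v\|\le736\rho$. The left side of (3) equals $\rho^2+\|v\|^2$. ∎

## Appendix B: Proof of Lemma 2

Let $\xi_t=X_{ti}-\mu_i$, $b=n\varepsilon/1000$ and $\xi_t'=\xi_t\mathbf 1\{|\xi_t|\le b\}$. For $\alpha<\infty$, we have $\mathbb E|\xi_t-\xi'_t|\le2^\alpha b^{1-\alpha}$. Since $(q-1)(\alpha-1)=1$, this is at most $10^{-5}\varepsilon$ for large $C_0$. For $\alpha=\infty$, it vanishes once $C_0\ge1000$.

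Hence $|\mathbb E\xi_t'|\le\varepsilon/2$. By Markov's inequality, some $\xi_t$ is truncated with probability at most $0.01$. Let $G=\sum_t(\xi_t'-\mathbb E\xi_t')$ and $u^2=\operatorname{Var}G$. By (1),

$$\mathbb P(Z_i<\mu_i-\varepsilon)\le0.01+\mathbb P(G+nW_i<-n\varepsilon/2).$$

If $u\le n\varepsilon/20$, Chebyshev's inequality and the symmetry of $W_i$ bound the last probability by $0.01+0.5$.

Otherwise, the Berry–Esseen theorem shows that the distribution function of $G$ is within $2b/u\le0.04$ of that of $N(0,u^2)$. Condition on $W_i$, which is independent of $G$, and replace $G$ by this Gaussian. The resulting sum is symmetric, so the last probability is at most $0.04+0.5$.

The other tail is handled in the same way. ∎

## Appendix C: Proof of Lemma 3

We may discard the indices with $\theta_i=0$. Let $B=\sum_jB_j$ and $\lambda=\sum_j\theta_j$. Let $a_i$ be the mass function of $B-B_i$, and put $d_i(k)=a_i(k)-a_i(k-1)$. From $P(k)=(1-\theta_i)a_i(k)+\theta_ia_i(k-1)$ we get

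$$a_i\le10P,\qquad Q_i\ge P/20,\qquad P-Q_i=(\theta_i'-\theta_i)d_i.$$

Since $\mathrm{KL}\le\chi^2$, it suffices to show that $\sum_k\sum_i\theta_id_i(k)^2/P(k)\le C$.

*Terms with $k>1.05\lambda$.* We use $d_i(k)^2\le a_i(k)^2+a_i(k-1)^2$ and the identity $\sum_i\theta_ia_i(k-1)=kP(k)$. They bound the inner sum by $100\lambda P(k)+10kP(k-1)$. These terms therefore total at most

$$100\lambda\,\mathbb P(B>1.05\lambda)+10\,\mathbb E\big[(B+1)\mathbf 1\{B+1>1.05\lambda\}\big].$$

The first part is bounded by Chebyshev's inequality, as $\operatorname{Var}B\le\lambda$. The second is at most $410$ if $\lambda\le40$. If $\lambda>40$, then on the event in the indicator we have $B-\lambda>\lambda/40$, and so $B+1\le1680(B-\lambda)^2/\lambda$. The second part is again bounded.

*Terms with $k\le1.05\lambda$.* For $k\ge1$,

$$k\,a_i(k)\ge\sum_{j\ne i}\theta_j\,\mathbb P(B_j=0,\ B-B_i=k-1)\ge(\lambda-0.9k)\,a_i(k-1)\ge\frac k{20}\,a_i(k-1).$$

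Thus $a_i(k)+a_i(k-1)\le210P(k)$, which also holds for $k=0$. It remains to show that

$$\Psi(a_i):=\sum_k\frac{(a_i(k)-a_i(k-1))^2}{a_i(k)+a_i(k-1)}\le\frac C\lambda.$$

The functional $\Psi$ is convex. By thinning, $a_i$ is a mixture of the laws $\mathrm{Bin}(N,0.9)$, where $N$ is a sum of independent $\mathrm{Ber}(\theta_j/0.9)$ variables over $j\ne i$.

Let $f$ and $g$ be the mass functions of $\mathrm{Bin}(N,0.9)$ and $\mathrm{Bin}(N+1,0.9)$. Then

$$g(k)\le f(k)+f(k-1),\qquad f(k-1)-f(k)=\frac{g(k)}{0.09}\Big(\frac k{N+1}-0.9\Big).$$

So $\Psi(f)\le1/(0.09(N+1))$. Finally,

$$\mathbb E\frac1{N+1}=\int_0^1\mathbb E(1-v)^N\,dv\le\int_0^1e^{-(\lambda-\theta_i)v}\,dv\le\frac e\lambda.\qquad∎$$
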